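# A Near-Optimal Decoder for Private RACE Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

The private RACE sketch of Coleman and Shrivastava is a noisy table of hash counts. It is read by averaging one counter per row, which estimates a kernel sum over $N$ records with error $\sqrt{N/\epsilon}$. We ask how accurately the same table can be read by an arbitrary decoder. For every locality-sensitive hash family, we bound the optimal error over all queries from above and below using the metric entropy of the kernel. The bounds agree up to logarithms under a regularity condition. In $d$ dimensions, the hashing error falls as $1/R$ in the number of rows, instead of $1/\sqrt R$. The total error becomes $\tilde O(d^{1/6}N^{1/3}\epsilon^{-2/3})$ for each query and $\tilde O(d^{2/3}N^{1/3}\epsilon^{-2/3})$ for all queries at once. Both rates are tight for the Euclidean hash with two columns. For that hash, linear decoders cannot improve on averaging in high dimensions. Neither can polynomial-time decoders, under a worst-case lattice assumption.

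## 1 Introduction

A private data release is paid for once and may be analyzed indefinitely. Any accuracy gained by reading it more carefully costs no privacy, and the gain applies to releases that are already public.

Coleman and Shrivastava [1] release the kernel sum $f_{\mathcal D}(q)=\sum_{x\in\mathcal D}k(x,q)$ through $R$ random histograms with Laplace noise. A query visits one counter in each histogram. The worst-case error has a hashing term $N/\sqrt R$ and a noise term $\sqrt R/\epsilon$, which balance at $\sqrt{N/\epsilon}$.

This rule ignores the other counters. It also ignores the fact that all rows describe one dataset, so that some rows help to predict others. We therefore ask: **if the sketch is left exactly as it is, what is the smallest error with which it can be read?**

**Our Contribution:** We give a decoder that predicts each row from the earlier ones and averages only the prediction errors. It is unbiased and works for every hash family. Its error over all queries is controlled by one entropy quantity, and we prove a nearly matching lower bound for every regular family. In finite dimensions, the dependence on $N$ drops from $N^{1/2}$ to $N^{1/3}$.

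The decoder is nonlinear, and its running time is polynomial for each fixed dimension but exponential in the dimension. We show that nonlinearity is necessary, and that superpolynomial time is necessary unless lattice problems have efficient quantum algorithms.

## 2 Background

The dataset $\mathcal D$ is a multiset of at most $N$ points from a domain $\mathcal X$, where $N$ is public. Queries also lie in $\mathcal X$. We take $0<\epsilon\le1$ and write $n=\epsilon N$. Logarithms are natural unless marked, and a tilde hides logarithmic factors.

### 2.1 Differential Privacy

A mechanism is $\epsilon$-differentially private if adding or removing a record changes the probability of any output event by a factor of at most $e^\epsilon$ [2]. Any computation on the output inherits this guarantee.

### 2.2 Related Work

Wagner, Naamad and Mishra [3] extend the $\sqrt{N/\epsilon}$ bound to further kernels, and later work makes queries faster [4, 5]. Recent mechanisms for general statistical queries also have error proportional to $\sqrt N$ [6, 7]. Other mechanisms do better in special settings, such as the low-dimensional Gaussian kernel [3] or approximate privacy [8]. Our optimality claims concern decoders of RACE, not all private mechanisms.

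The closest work is the M²M heuristic of Houssiau et al. [9], which reads a private sketch, including RACE, by fitting a linear combination of its entries. It leaves the dependence of the approximation error on the sketch size unquantified. For a *single* vector, one-bit compressed sensing already attains error $\tilde O(d/R)$ [10]. We obtain this rate for kernel sums over arbitrary datasets, whose records cannot be reconstructed from the table.

| Decoder | Each query | All queries |
|---|---|---|
| Averaging or median of means [1] | $\sqrt{N/\epsilon}$ | $\sqrt{dN/\epsilon}$, using a net |
| This work | $d^{1/6}N^{1/3}\epsilon^{-2/3}$ | $d^{2/3}N^{1/3}\epsilon^{-2/3}$ |
| Lower bound for all decoders (Theorem 3) | $d^{1/6}N^{1/3}\epsilon^{-2/3}$ | $d^{2/3}N^{1/3}\epsilon^{-2/3}$ |

*Table 1: Error on a bounded $d$-dimensional domain at the best $R$, for $n\ge d$, up to logarithms.*

Our tools have precedents. Subtracting a learned approximation before averaging is a standard Monte Carlo technique [11], and control variates based on known marginals are used in sketching [12]. Our predictor applies exponentiated gradient [13] to the increments of a chain of nets, following Gaillard and Gerchinovitz [14]. Multiplicative weights [15] and chaining [16] both appear in private query release. The statistical lower bounds use local packings and Fano's inequality [17]. The computational bound uses continuous learning with errors (CLWE) [18], whose application to periodic functions of a projection is due to Song, Zadik and Bruna [19].

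### 2.3 Locality-Sensitive Hashing

Let $l:\mathcal X\to[W]$ be a random hash function with kernel $k(x,y)=\Pr[l(x)=l(y)]$. Then $\rho=1-k$ is a pseudometric, and $|k(x,q)-k(x,q')|\le\rho(q,q')$.

**Definition 1.** Let $M(\tau)$ be the size of a smallest $\tau$-net of $(\mathcal X,\rho)$, assumed finite. The *entropy* is $H(\tau)=\log(1+M(\tau))$. The *local entropy* $h(\tau)$ is the logarithm of the largest number of points in a ball of radius $4\tau$ with pairwise distances at least $\tau$. For $\lambda\ge1$, the family is *$\lambda$-regular* if every $\tau\in(0,1]$ admits $s\in[\tau/\lambda,\tau]$ with
$$h(s)\ge \frac{H(\tau)}{\lambda\log(e/\tau)}.$$

**Parity Hash:** Our main example is the Euclidean hash of [20] folded into two columns:
$$l(x)=\lfloor\langle g,x\rangle+\beta\rfloor \bmod 2,\qquad g\sim\mathcal N(0,I_d),\quad \beta\sim\mathrm{Unif}[0,2).$$
Its domain is the Euclidean ball of radius $2\sqrt d$ about the origin.

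### 2.4 RACE Sketch

Algorithm 1 of [1] draws independent hash functions $l_1,\dots,l_R$ and publishes them with the table
$$S_r[w]=\big\lfloor\,|\{x\in\mathcal D:l_r(x)=w\}|+Z_{r,w}\big\rfloor,\qquad Z_{r,w}\overset{\text{iid}}\sim\mathrm{Lap}(R/\epsilon).$$
A *decoder* is any randomized rule that turns this release into a function $\hat f$. Define
$$\mathrm{OPT}=\inf_{\text{decoders}}\ \sup_{|\mathcal D|\le N}\ \mathbb E\sup_{q\in\mathcal X}|\hat f(q)-f_{\mathcal D}(q)|.$$

## 3 Decoding the Sketch

The quantity that governs OPT is
$$\mathcal E=\sup_{0<\tau\le1}\ \min\left\{\tau,\ \frac{H(\tau)}R+\frac{\sqrt{R\,\tau H(\tau)}}{n}\right\}.$$

Suppose $\mathcal E<1$. Put $\tau_j=2^{-j}$ and $H_j=H(\tau_j)$. Let $J$ be the last index with $\tau_J>\mathcal E$, and put $L=J+1$. For $0\le j\le J$, choose a smallest $\tau_j$-net $T_j$. For $j\ge1$, give each $z\in T_j$ a nearest parent $\pi(z)\in T_{j-1}$.

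The *links* of level $j\ge1$ are the signed measures $\delta_z-\delta_{\pi(z)}$ for $z\in T_j$. Level $0$ has the link $\delta_{z_0}$, where $T_0=\{z_0\}$. Every level also has a zero link, so level $j$ has $e^{H_j}$ links. For a signed measure $\nu$, let $A_r\nu\in\mathbb R^W$ list its masses in the buckets of $l_r$, and let $K\nu(q)=\sum_x\nu(x)k(x,q)$.

> **Algorithm 1: Predict and correct**
>
> **Input:** the table $S$ and its hash functions.
>
> **Initialize:** $p^j_1$ is uniform on the links of level $j$, and $\gamma_j=H_j/(8LR\mathcal E)$.
>
> **For** $r=1,\dots,R$:
> 1. Predict with $\mu_r=\sum_j\sum_\nu p_r^j(\nu)\,\nu$.
> 2. Form the residual $v_r=(S_r+\frac12)/N-A_r\mu_r$.
> 3. At each level, set $p^j_{r+1}(\nu)\propto p^j_r(\nu)\exp(\gamma_j\langle A_r\nu,v_r\rangle)$.
>
> **Output:** $\displaystyle\hat f(q)=\frac NR\sum_{r=1}^R\big(K\mu_r(q)+v_r[l_r(q)]\big)$.

Let $\bar f(q)$ be the value of $\hat f$ at a point of $T_J$ nearest to $q$. Given the nets and parents, decoding takes $O(R(W+L|T_J|))$ hash evaluations and arithmetic operations. In the degenerate case $\mathcal E=1$, set $L=1$, $\mu_r=0$ and $\bar f=0$.

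### 3.1 Privacy

Algorithm 1 sees only the public release. Its output is therefore $\epsilon$-differentially private, by the privacy theorem of [1] and post-processing.

### 3.2 Utility

Proofs appear in the Appendix.

**Theorem 1.** For every hash family, dataset and query, $\hat f(q)$ is unbiased. With $L\le\log_2(2/\mathcal E)$ as above,
$$\operatorname{var}\hat f(q)\le\frac{30L^2N^2\mathcal E}{R}+\frac{4R}{\epsilon^2},\qquad \mathbb E\sup_q|\bar f(q)-f_{\mathcal D}(q)|\le32\,LN\mathcal E.$$

**Corollary 1.** Suppose $\mathcal X$ lies in a ball of radius $B$ of a $d$-dimensional normed space, and $\rho(x,y)\le\|x-y\|$. The root mean square error at each query and the expected error over all queries are, respectively,
$$\tilde O\Big(\frac{N\sqrt d}R+\frac{\sqrt R}\epsilon\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{Nd}R+\frac{\sqrt{dR}}\epsilon\Big).$$
The dependence on $B$ is polylogarithmic. For $n\ge d$, the choice $R=\lceil d^{1/3}n^{2/3}\rceil$ gives the rates in Table 1.

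### 3.3 Optimality

The next bound applies to each hash family separately.

**Theorem 2.** For every hash family and every $\tau\in(0,1]$:

(a) If $h(\tau)\ge16R\tau\log(eW/\tau)$, then $\mathrm{OPT}\ge N\tau/10$, even without noise.

(b) If $R\ge24$, then $\mathrm{OPT}\ge\frac1{80}\min\{N\tau,\sqrt{R\tau h(\tau)}/\epsilon\}$.

Consequently, for a $\lambda$-regular family and $R\ge24$,
$$\frac{c\,N\mathcal E}{\lambda^2\log^2(2e\lambda W/\mathcal E)}\le\mathrm{OPT}\le32N\mathcal E\log_2\frac2{\mathcal E},$$
where $c>0$ is an absolute constant.

This also determines the rates on infinite-dimensional domains.

**Corollary 2.** Fix a family with $H(\tau)\asymp\tau^{-a}$, where $a>0$. As $n\to\infty$,
$$\min_R\frac{\mathrm{OPT}}N=\begin{cases}\tilde\Theta(n^{-2/(3+a)})&a\le1,\\ \tilde\Theta(n^{-1/(1+a)})&a\ge1.\end{cases}$$

**Theorem 3.** For the parity hash with $n\ge d$ and any $R$, we have $\mathrm{OPT}=\tilde\Omega(d^{2/3}N^{1/3}\epsilon^{-2/3})$. Every decoder also has worst-case root mean square error $\tilde\Omega(d^{1/6}N^{1/3}\epsilon^{-2/3})$ at the single query $q=0$.

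### 3.4 Computation

Call a decoder *linear* if each answer is an affine function of the table. Its coefficients may depend on the query and the hash functions. When the dataset size is known, this class includes averaging and the M²M estimator.

**Theorem 4.** Consider the parity hash, with or without noise.

(a) If $2(R+1)\le2^d$, every linear decoder has mean square error at least $N^2/(64(R+1))$ on some dataset and query.

(b) Let $R(d)$ and $N(d)\ge42\sqrt{R(d)}$ be polynomially bounded and efficiently computable. Suppose a polynomial-time decoder estimates $f_{\mathcal D}(0)$ within $N/(1000\sqrt R)$ with probability $0.9$, for every dataset and all large $d$. Then GapSVP and SIVP can be approximated within a polynomial factor in quantum polynomial time.

Noise alone forces error $\Omega(\min\{N,\sqrt R/\epsilon\})$, as we show in the proof of Theorem 3. If these lattice problems are hard, then $\sqrt{N/\epsilon}$ is thus the best polynomial-time rate for this sketch, up to a constant, for polynomially bounded parameters with $n\ge1$.

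## 4 Applications

**Kernel Density Estimation:** After rescaling, Corollary 1 covers signed random projections, Euclidean hashing and random binning for the Laplacian kernel. It also covers their concatenations and rehashings.

**Mode Finding and Regression:** A maximizer or minimizer of $\bar f$ has expected suboptimality at most $64LN\mathcal E$ for $f_{\mathcal D}$. This holds however adaptively the optimizer chooses its queries. It applies to the regression surrogate of [1], where transformed records and parameters are hashed by the same random projections.

**Synthetic Data:** A linear program finds the nonnegative weights on $T_J$ whose kernel sum best matches $\hat f$ in maximum norm on $T_J$. The dataset rounded to $T_J$ is feasible, and rounding changes each answer by at most $2N\mathcal E$. The solution therefore has expected error $O(LN\mathcal E)$ over all queries.

## 5 Discussion

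**Choosing the Sketch Size:** The best number of rows depends on the decoder. Averaging calls for about $n$ rows in the worst case. Algorithm 1 calls for $d^{1/3}n^{2/3}$, so the curator can publish a smaller table and still support more accurate answers.

**Limitations:** Our results are theoretical, and we report no experiments. For irregular families, the bounds of Theorems 1 and 2 need not meet. Theorem 4(b) is specific to the parity hash. We leave open whether signed random projections, or Euclidean hashing without folding, admit better efficient decoders in high dimensions.

## 6 Conclusion

For regular hash families, metric entropy determines how accurately a private RACE sketch can answer all queries, up to logarithms. In finite dimensions the optimal error grows as $N^{1/3}$. For the parity hash in high dimensions, linear decoders remain at $N^{1/2}$, and so do efficient decoders under a lattice assumption.

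## Broader Impact

Better decoding improves existing releases without a second access to personal data. It also shows that the error of a standard query rule understates what a sketch reveals, so protection should be judged by the formal privacy guarantee.

## Appendix

### Utility

**Proof Sketch:** The estimation error is a martingale whose variance is controlled by the errors made in predicting rows. Lemma 2 bounds those errors with a relative entropy potential. A short link is rarely split by a hash function, so it rarely sees any noise. This produces the factor $\tau$ under the square root in $\mathcal E$.

Put $b=R/n$, $\mu=N^{-1}\sum_{x\in\mathcal D}\delta_x$, and
$$u_r=A_r(\mu-\mu_r),\qquad \xi_r[w]=(\lfloor Z_{r,w}\rfloor+\tfrac12)/N.$$
Then $v_r=u_r+\xi_r$. Write $\mathbb E_{r-1}$ for expectation given the first $r-1$ rows and their hash functions.

Each noise entry $\xi$ is symmetric and satisfies $|\xi|\le b(Y+\frac12)$ for a standard exponential variable $Y$. Hence $\mathbb E\xi^2\le4b^2$. If $\mathcal E=1$, this proves Theorem 1, because $\hat f(q)$ is a plain average and $0\le f_{\mathcal D}\le N$.

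Assume from now on that $\mathcal E<1$. For $j\le J$ we have $\tau_j>\mathcal E$, so the definition of $\mathcal E$ gives $H_j/R+b\sqrt{\tau_jH_j/R}\le\mathcal E$. Therefore
$$H_j\le R\mathcal E,\qquad b^2\tau_jH_j\le R\mathcal E^2,\qquad bH_j\le R\mathcal E,\qquad\tau_J\le2\mathcal E.\tag{1}$$
The third inequality uses $H_j/R\le\tau_j$.

For a link $\nu$ of level $j$, the vector $A_r\nu$ has at most two nonzero entries, each $\pm1$, and
$$\Pr[A_r\nu\ne0]\le2\tau_j.\tag{2}$$
The entries of $A_r\mu_r$ lie in $[-J,J+1]$, so $\|u_r\|_\infty\le L$.

**Lemma 1.** If $a$ has at most two nonzero entries, each $\pm1$, and $|s|b\le\frac14$, then
$$\mathbb Ee^{s\langle a,\xi_r\rangle}\le1+5s^2b^2\,\mathbf 1[a\neq0].$$

*Proof.* For $|\theta|\le1$ we have $\cosh(\theta y)-1\le\theta^2(\cosh y-1)$. Also,
$$\mathbb E\cosh\big((Y+\tfrac12)/4\big)=\tfrac23e^{1/8}+\tfrac25e^{-1/8}<\tfrac98.$$
Taking $\theta=4sb$ gives $\mathbb Ee^{s\xi}=\mathbb E\cosh(s\xi)\le1+2s^2b^2$. The entries are independent, and $(1+2s^2b^2)^2\le1+5s^2b^2$. ∎

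**Lemma 2.** $\sum_r\mathbb E\|u_r\|_2^2\le30L^2R\mathcal E$.

*Proof.* Round each record to $T_J$ and follow its parents to $z_0$. Let $p^j_*$ give mass $1/N$ per record to the level-$j$ link on this path, and put the remaining mass on the zero link. The links telescope, so $\mu_*=\sum_{j,\nu}p_*^j(\nu)\nu$ is the rounded version of $\mu$. By convexity, $w_r=A_r(\mu-\mu_*)$ satisfies $\mathbb E\|w_r\|_2^2\le2\tau_J\le4\mathcal E$.

Define the nonnegative potential
$$\Phi_r=\sum_j\gamma_j^{-1}\mathrm{KL}(p_*^j\,\|\,p_r^j).$$
Initially, $\Phi_1\le\sum_jH_j/\gamma_j=8L^2R\mathcal E$.

Fix the past and $l_r$, and write $a_\nu=A_r\nu$. The divergence at level $j$ changes by
$$-\gamma_j\sum_\nu p_*^j(\nu)\langle a_\nu,u_r+\xi_r\rangle+\log\sum_\nu p_r^j(\nu)e^{\gamma_j\langle a_\nu,u_r+\xi_r\rangle}.$$
By (1), $\gamma_j\le1/(8L)$ and $\gamma_jb\le1/8$. In particular, $|\gamma_j\langle a_\nu,u_r\rangle|\le1/4$. By Jensen's inequality and Lemma 1, the mean of the logarithm over $\xi_r$ is at most
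$$\log\sum_\nu p_r^j(\nu)e^{\gamma_j\langle a_\nu,u_r\rangle}+5e^{1/2}\gamma_j^2b^2\sum_\nu p_r^j(\nu)\mathbf 1[a_\nu\ne0].$$
Since $|\langle a_\nu,u_r\rangle|\le\sqrt2\|u_r\|_2$, Hoeffding's lemma bounds the first term by
$$\gamma_j\sum_\nu p_r^j(\nu)\langle a_\nu,u_r\rangle+\gamma_j^2\|u_r\|_2^2.$$

Now divide by $\gamma_j$ and sum over levels. The linear terms total
$$\langle A_r(\mu_r-\mu_*),u_r\rangle=\langle w_r-u_r,u_r\rangle\le\|w_r\|_2^2-\tfrac34\|u_r\|_2^2.$$
The quadratic terms total at most $\frac18\|u_r\|_2^2$. The weights $p_r^j$ are independent of $l_r$, so by (1) and (2) the noise terms have expectation at most $18\sum_j\gamma_jb^2\tau_j\le3\mathcal E$. Thus
$$\mathbb E[\Phi_{r+1}-\Phi_r]\le-\tfrac12\mathbb E\|u_r\|_2^2+7\mathcal E.$$
Summing over $r$ gives $\sum_r\mathbb E\|u_r\|_2^2\le(16L^2+14)R\mathcal E$. ∎

**Proof of Theorem 1.** The hash $l_r$ is independent of $\mu_r$, so
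$$D_r(q)=u_r[l_r(q)]-K(\mu-\mu_r)(q)$$
has conditional mean zero. It satisfies $|D_r(q)|\le2L$ and $\mathbb E_{r-1}D_r(q)^2\le\mathbb E_{r-1}\|u_r\|_2^2$. Moreover,
$$\hat f(q)-f_{\mathcal D}(q)=\frac NR\sum_r\big(D_r(q)+\xi_r[l_r(q)]\big).\tag{3}$$
The summands are martingale differences. Unbiasedness follows, and Lemma 2 gives the variance bound.

For the uniform bound, put $V=\sum_r\mathbb E_{r-1}\|u_r\|_2^2$ and $s=1/(2L)$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\mathbb E\exp\Big(\pm s\sum_rD_r(q)-s^2V\Big)\le1.$$
The variable $V$ is the same for every query. Sum over both signs and all $q\in T_J$, and apply Jensen's inequality:
$$\mathbb E\max_{q\in T_J}\Big|\sum_rD_r(q)\Big|\le\frac{2H_J}s+s\,\mathbb EV\le19LR\mathcal E.$$

For $q\in T_J$, the noise sum in (3) equals the sum of $\Xi(\nu)=\sum_r\langle A_r\nu,\xi_r\rangle$ over the $L$ links on the path of $q$. At level $j$, take $s_j=H_j/(4R\mathcal E)$, so that $s_jb\le\frac14$. Lemma 1 and (2) give $\mathbb Ee^{\pm s_j\Xi(\nu)}\le\exp(10R\tau_js_j^2b^2)$. Over the links of that level,
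$$\mathbb E\max_\nu|\Xi(\nu)|\le\frac{2H_j}{s_j}+10R\tau_js_jb^2\le11R\mathcal E.$$
The expected maximum error on $T_J$ is therefore at most $30LN\mathcal E$. Rounding the query adds at most $N\tau_J\le2N\mathcal E$. ∎

**Proof of Corollary 1.** A volume comparison gives $H(\tau)\le d\log(2+2B/\tau)$. Scales below $1/R$ contribute at most $1/R$ to $\mathcal E$, so $\mathcal E=\tilde O(d/R+\sqrt{dR}/n)$. Also $\mathcal E\ge(\log2)/R$, so $L=O(\log2R)$. Apply Theorem 1, using $\sqrt{d/R}/n\le d/R^2+R/n^2$ for the variance. ∎

### Optimality

We use the fact that shifting a Laplace variable by $s$ times its scale gives relative entropy $e^{-|s|}+|s|-1\le s^2/2$. Rounding cannot increase this.

**Proof of Theorem 2.** We may assume $h(\tau)>0$. Take $m=e^{h(\tau)}\ge2$ points with pairwise distances at least $\tau$, all within $4\tau$ of a point $x_0$. Choose $x$ uniformly among them, and let $\mathcal D$ consist of $t\le N$ copies of $x$. Any two of the possible kernel sums differ by at least $t\tau$ at some query. Uniform error below $t\tau/2$ therefore identifies $x$.

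Let $I$ be the mutual information between $x$ and the table, given the hash functions. If $I\le h(\tau)/4$, Fano's inequality shows that identification fails with probability at least $1/5$. Indeed, the binary entropy of $1/5$ is below $0.51$, and $0.51+\frac15\log(m-1)<\frac34\log m$ for all $m\ge2$. Hence
$$I\le h(\tau)/4\quad\Longrightarrow\quad\mathrm{OPT}\ge t\tau/10.\tag{4}$$

(a) Take $t=N$. Given $l$, put $\theta_l=\Pr_x[l(x)\ne l(x_0)]$. The entropy of $l(x)$ is at most $\theta_l\log(eW/\theta_l)$, which is increasing and concave on $[0,1]$. Since $\mathbb E\theta_l\le\min\{1,4\tau\}$, we get $I\le4R\tau\log(eW/\tau)$. Apply (4).

(b) Compare the table with the one for $t$ copies of $x_0$. In expectation at most $4\tau R$ rows differ, and each such row has two counters shifted by $t$. Thus $I\le4\tau t^2\epsilon^2/R$. Apply (4) with
$$t=\min\Big\{N,\ \Big\lfloor\frac{\sqrt{Rh(\tau)/\tau}}{4\epsilon}\Big\rfloor\Big\}.$$
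For $R\ge24$ the argument of the floor is at least one, so rounding loses at most a factor of two.

For the final claim, put $\Lambda=\log(2e\lambda W/\mathcal E)$. By the definition of $\mathcal E$, some $\tau\ge\mathcal E/2$ falls into one of two cases.

- **$\sqrt{R\tau H(\tau)}/n\ge\mathcal E/4$.** Apply (b) at the scale $s$ supplied by regularity. This gives $\mathrm{OPT}=\Omega(N\mathcal E/(\lambda\sqrt\Lambda))$.
- **$H(\tau)\ge R\mathcal E/4$.** Put $\tau'=c'\mathcal E/(\lambda\Lambda^2)$ for a small constant $c'$. Since $H(\tau')\ge H(\tau)$, regularity gives $s\in[\tau'/\lambda,\tau']$ with $h(s)\ge R\mathcal E/(4\lambda\log(e/\tau'))$. Both $\log(e/\tau')$ and $\log(eW/s)$ are $O(\Lambda\log(1/c'))$. For small enough $c'$, part (a) applies at $s$ and gives $\mathrm{OPT}\ge N\tau'/(10\lambda)$. ∎

**Proof of Corollary 2.** Cover each ball of a $4\tau$-net by a maximal $\tau$-separated subset. This shows $H(\tau)\le H(4\tau)+h(\tau)$. Choose a constant $i$ with $H(4^{-i}\tau)\ge2H(\tau)$ for all $\tau\le1$. Then $\sum_{j=1}^ih(4^{-j}\tau)\ge H(\tau)$, so the family is regular with constant $\lambda$.

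For $R\le n^2$, direct substitution gives
$$\mathcal E\asymp R^{-1/(1+a)}+(R/n^2)^{1/(1+\max\{a,1\})}.$$
For larger $R$, $\mathcal E\asymp1$. Balancing the two terms gives the stated rates. For $R<24$, Theorem 2(a) bounds $\mathrm{OPT}/N$ below by a constant. ∎

**Lemma 3.** For the parity hash, $\rho(x,y)=\varphi(\|x-y\|_2)$ for an increasing function $\varphi$. It satisfies $\varphi(r)\le r$ and $0\le\frac12-\varphi(r)\le\frac12e^{-\pi^2r^2/2}$, and $\varphi'\ge\frac12$ on $(0,\frac12]$.

*Proof.* Averaging over the offset gives $\varphi(r)=\mathbb E\operatorname{dist}(rG,2\mathbb Z)\le r$ for a standard normal $G$. The Fourier series of the triangle wave, followed by Poisson summation for the derivative, gives
$$\varphi(r)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-\pi^2j^2r^2/2}}{j^2},\qquad\varphi'(r)=\sqrt{\frac2\pi}\sum_{j\in\mathbb Z}(-1)^je^{-j^2/(2r^2)}.$$
The first formula gives monotonicity and the tail bound. For $r\le\frac12$, the second is at least $\sqrt{2/\pi}\,(1-2e^{-2})>\frac12$. ∎

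**Proof of Theorem 3.** We bound the hashing error and the noise error separately.

*All queries.* For $\tau\le\frac14$, a Euclidean ball of radius $4\tau$ contains $2^d$ points at mutual distance at least $2\tau$. By Lemma 3, $h(\tau)\ge d\log2$. For $R\ge d$, Theorem 2(a) gives error $\Omega(Nd/(R\log2R))$ even without noise. For $R\ge24$, part (b) at $\tau=\frac14$ gives $\Omega(\min\{N,\sqrt{dR}/\epsilon\})$.

*One query, noise.* Compare the empty dataset with $t=\min\{N,\lfloor\sqrt R/\epsilon\rfloor\}$ copies of the origin. The relative entropy between the releases is at most $\frac12$, so Pinsker's inequality bounds their total variation distance by $\frac12$. On one of these datasets, the error at $0$ is at least $t/2$ with probability at least $\frac14$.

*One query, hashing.* Let $R\ge d$, remove the noise, and put
$$\ell=\sqrt{2\log(200R)},\qquad\sigma=\frac{\sqrt d}{400R\ell}.$$
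Let $\mathcal D$ consist of $N$ copies of $x\sim\mathcal N(0,\sigma^2I_d)$. Call row $r$ *critical* if $\beta_r$ is within $\sigma\ell\|g_r\|$ of an integer. The expected number of critical rows is at most $d/200$. Each of the following events has probability at least $0.99$:

1. At most $d/2$ rows are critical.
2. $|\langle g_r,x\rangle|\le\sigma\ell\|g_r\|$ for every $r$.
3. $\|x\|\le10\sigma\sqrt d$, which is at most $\frac12$.

Let $\Pi$ project onto the span of the critical $g_r$. Form a surrogate table by using $l_r(\Pi x)$ in critical rows and $l_r(0)$ in the others. On event 2, it equals the true table.

Run the decoder on the surrogate. Condition on $\Pi x$, on the decoder's randomness, and on hash functions satisfying event 1. The answer is now fixed, while $\|x\|^2/\sigma^2$ is a constant plus a $\chi^2_m$ variable with $m\ge d/2$.

We have $f_{\mathcal D}(0)=N(1-\varphi(\|x\|))$. By Lemma 3, event 3 together with error at most $\delta N\sigma$ confines $\|x\|/\sigma$ to an interval of length $4\delta$. It therefore confines the $\chi^2_m$ variable to an interval of length $80\delta\sqrt d$. The chi-square density shows that this has probability $O(\sqrt\delta)$, uniformly in $m\ge d/2$. For a small constant $\delta$, the probability is at most $0.01$.

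So with probability at least $0.96$, the point $x$ lies in the domain and the error on the true table exceeds $\delta N\sigma$. Some fixed $x$ in the domain thus gives error $\tilde\Omega(N\sqrt d/R)$.

*Combining the bounds.* Put $R_*=\max\{24,\lceil d^{1/3}n^{2/3}\rceil\}$, which is at least $d$. If $R\ge R_*$, use the noise bounds. Otherwise use the hashing bounds at $R_*$, since a noiseless table with $R_*$ rows can simulate the release. ∎

### Computation

**Proof of Theorem 4(a).** The domain contains $m=2(R+1)\le2^d$ points at mutual distance at least $\sqrt d$. By Lemma 3, their kernel matrix differs from $\frac12I+\frac12\mathbf 1\mathbf 1^\top$ by at most $2^{d-1}e^{-\pi^2d/2}\le\frac14$ in operator norm. All its eigenvalues are therefore at least $\frac14$.

Fix the hash functions and the decoder's coefficients. For $x,q$ among these points, let $P(x,q)$ be $1/N$ times the mean answer at $q$ on $N$ copies of $x$. Every column of $P$ lies in the span of the functions $1,l_1,\dots,l_R$, so $P$ has rank at most $R+1$. By the Eckart–Young theorem,
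$$\sum_{x,q}(P(x,q)-k(x,q))^2\ge\frac{R+1}{16}.$$
Average over the $m^2$ pairs and the hash functions. Noise only adds variance. ∎

For part (b) we use the following result.

**Theorem 5** (Bruna, Regev, Song and Tang [18]). Let $\gamma\ge2\sqrt d$ and $\zeta\in(0,1)$, with $\gamma/\zeta$ polynomially bounded. Fix a uniformly random unit vector $w\in\mathbb R^d$. A CLWE sample is
$$(y,z)=\big(y,\ \gamma\langle y,w\rangle+e\bmod1\big),\qquad y\sim\mathcal N\big(0,\tfrac1{2\pi}I_d\big),\quad e\sim\mathcal N\big(0,\tfrac{\zeta^2}{2\pi}\big).$$
Suppose a polynomial-time algorithm distinguishes such samples from samples with independent uniform $z$, with non-negligible advantage. Then GapSVP and SIVP have quantum polynomial-time approximations within a factor $\tilde O(d/\zeta)$.

**Proof of Theorem 4(b).** It suffices to treat the noiseless table. The idea is that a few hidden records act as extra noise for any efficient reader.

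*The datasets.* Let $Q=2^\kappa$ be the least power of two with $Q\ge7\sqrt R$, and put $t=\lfloor N/(3Q)\rfloor$. Then $t\ge1$ and $t\ge N/(84\sqrt R)$. Put $\gamma=2\sqrt d$.

For $i\in\{1,2,3\}$ and $0\le j<\kappa$, draw $x_{ij}$ independently and uniformly from the sphere of radius $2\gamma/\sqrt{2\pi}<2\sqrt d$. Include $t2^j$ copies of it. Draw a uniform bit $\theta$ and include $t$ copies of $\theta e_1$, where $e_1$ is the first coordinate vector. The dataset has at most $3tQ\le N$ records.

The hidden points have a fixed norm, so $f_{\mathcal D}(0)$ depends only on $\theta$. Its two values are efficiently computable to within $t/100$, and they differ by $t\varphi(1)\ge t/4$. The assumed error is below $t/10$. The decoder therefore recovers $\theta$ with probability at least $0.9$.

*An ideal experiment.* Replace every bit $l_r(x_{ij})$ by an independent uniform bit. The count in column $1$ of row $r$ becomes $t(U_r+l_r(\theta e_1))$. Here the $U_r$ are independent, and each is a sum of three independent uniform variables on $\{0,\dots,Q-1\}$. The other count is determined by the fixed total.

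Let $c(v)=Q^3\Pr[U_r=v]$. We claim that for every integer $v$,
$$(c(v)-c(v-1))^2\le c(v)+c(v-1).$$
For $0\le v<Q$ we have $c(v)=\binom{v+2}2$, and equality holds. Symmetry handles $2Q-1\le v\le3Q-2$. Between these ranges, symmetry and unimodality make both counts at least $Q^2/2$. Their difference is a difference of two counts of pairs with a given sum, so it has magnitude at most $Q$. Outside these ranges both sides vanish. It follows that
$$\sum_v\Big(\sqrt{\Pr[U_r=v]}-\sqrt{\Pr[U_r=v-1]}\Big)^2\le\frac3{Q^2}.$$
Squared Hellinger distance is subadditive over independent rows. Given the hash functions, the two ideal tables thus have total variation distance at most $\sqrt{3R}/Q\le\frac14$. No rule recovers $\theta$ with probability above $5/8$.

*The reduction.* Pass from the real experiment to the ideal one in $3\kappa$ steps, replacing the bits of one hidden point at each step. Put $\zeta=1/(100R\kappa)$.

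Given challenge samples $(y_r,z_r)_{r\le R}$, choose a step uniformly at random. Set $g_r=\sqrt{2\pi}\,y_r$ and draw the offsets $\beta_r$. For the point replaced at this step, use the bits $\lfloor2z_r+\beta_r\rfloor\bmod2$. Generate $\theta$ and all other bits as that step prescribes. Run the decoder and accept if it recovers $\theta$.

If the $z_r$ are uniform, the challenge bits are independent and uniform. If the samples are CLWE, then $2z_r\equiv\langle g_r,x\rangle+2e_r\pmod2$ for $x=2\gamma w/\sqrt{2\pi}$, where $e_r$ is the noise in sample $r$. Each challenge bit then equals $l_r(x)$, except with probability at most $2\,\mathbb E|e_r|\le\zeta$. Summing over the steps, the distinguishing advantage is at least
$$\frac{0.9-5/8-3\kappa R\zeta}{3\kappa}\ge\frac1{15\kappa}.$$
Since $\kappa=O(\log d)$ and $\gamma/\zeta$ is polynomially bounded, Theorem 5 applies. ∎
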